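# Learning Auctions with Exact Incentive Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a seller who must learn a revenue-optimal auction from the bids of anonymous buyers, any of whom may return and profit from an earlier lie. Existing mechanisms limit the influence of each bid, usually through differential privacy, and with continuous values they are only approximately truthful. We show that no approximation is needed. The seller issues a receipt for each bid, and a returning bidder may present any of her receipts. The seller then ignores those bids and resolves the resulting uncertainty in her favor. With $n$ bidders and $J$ items per round, $T$ rounds, and at most $k$ appearances per bidder, this gives a deterministic polynomial-time auction that (1) is exactly truthful after every history, whatever the bidders know, and (2) has regret $\tilde O(\sqrt{nJT})+O(Jk)$ against Myerson's auction. This rate is optimal up to logarithmic factors, even for a seller who can verify identities. A small perturbation makes honesty the unique perfect Bayesian equilibrium. In contrast, if bidders report only their values, exact truthfulness forces regret $JT/e$ already when $k=2$.

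## 1 Introduction

Most of what a seller knows about demand comes from the people it sells to. This causes no difficulty when each buyer comes once, because a truthful auction then produces honest data. A buyer who expects to return, however, knows that today's bid helps set tomorrow's price. A seller who could recognize her might set her prices using only other people's bids. In many online markets it cannot, since she can come back under a new name at no cost.

Abernethy, Cummings, Kumar, Morgenstern and Taggart [1] asked whether Myerson's optimal auction can be learned in this situation, and gave two answers based on differential privacy. In the first, honesty is an $\eta$-approximate equilibrium and the regret is $\tilde O(n^2(\sqrt T+k/\eta))$. In the second, bids are near values in an exact equilibrium. That result assumes that equilibrium bids change slowly, and its bound on the loss per round does not vanish with $T$.

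This paper removes the trade-off between incentives and revenue by making bidders *want* to point out their own past data. Deleting data on request is not enough, because a bidder would delete her high bids and leave her low ones. Our seller therefore also treats her at least as well as any content of the deleted bids could have justified. Full disclosure is then optimal, and after full disclosure her past bids have no effect on her at all.

Our main result is an exactly truthful auction with regret $\tilde O(\sqrt{nJT})+4k\cdot\mathrm{OPT}$ for arbitrary bounded value distributions, where $\mathrm{OPT}\le J$ is the optimal revenue per round (Theorems 7–9). It uses no noise and does not need to know $k$. The first term is the cost of learning from honest samples. The second is needed even when identities are known (Theorem 10). Thus, up to logarithmic factors, anonymity costs nothing, and strategic behavior costs nothing until $k$ reaches $\sqrt{nT/J}$.

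We then show that mechanisms that receive only truthful bids cannot learn (Theorem 11). Receipts can nevertheless be hidden in the low-order digits of a bid, which gives the bid-approximate guarantee sought in [1] at the optimal rate, with no stability assumption (Theorem 12). Finally, at a slower rate, receipts make any sample-based learner of dominant-strategy mechanisms exactly truthful, including in multi-item settings (Theorem 13).

**Related Work** Amin et al. [3] showed that a patient buyer who attends every round forces linear regret. Liu et al. [15] introduced differential privacy to this problem and learned a single reserve price from approximately truthful bids. They remarked that truthful learning appeared to be out of reach. Deng et al. [6] proved approximate truthfulness for empirical revenue maximization. Huh and Kandasamy [13] used subsampling to obtain approximately truthful bids in all equilibria of a pricing game.

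Apart from [1], the closest work is [12], which obtains an exact truthful equilibrium for adversarial, discrete types. Its regret against a class $\Pi$ is $O((\log|\Pi|+1/\beta)\sqrt{kT})$, where $\beta$ is the least penalty that an auxiliary mechanism imposes on any misreport. With a continuum of values, $\beta=0$. Pricing a bidder from other bidders' reports is an established idea [20, 14], but it presumes that the seller knows whose reports are whose.

Our incentive argument is related to unraveling in disclosure games [10, 16]. Rewards for voluntary identification appear in work on cheap pseudonyms [9] and on pricing by purchase history [2]. Our revenue analysis uses the monopoly-pricing view of virtual values [5] and, like Guo et al. [11], Bernstein bounds on quantiles. Our grouping of samples by source resembles learning from untrusted batches [19].

## 2 Model and Preliminaries

**The model** We use the model of [1], with values scaled to $[0,1]$. In each of $T\ge2$ rounds, the seller offers $J\le n$ identical items to $n$ unit-demand bidders, one from each of $n$ populations. The value of population $i$'s bidder is a fresh independent draw from an unknown distribution $D_i$, and $\mathbf D=D_1\times\dots\times D_n$. Utilities are quasi-linear and add across rounds.

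A *schedule*, fixed in advance, determines who represents each population in each round. Every bidder belongs to one population. The seller sees her population but not her identity.

**Assumption 1.** *The schedule is $k$-bounded: every bidder attends at most $k\le T$ rounds.*

The seller commits to a *mechanism*. In each round it receives a message from each bidder, allocates the items, charges bounded payments, and may send private replies. A mechanism comes with an *honest strategy*, which maps a bidder's own history and current value to a message. It is *individually rational* (IR) if honest play never gives a bidder negative utility in a round.

Let $\mathrm{OPT}(\mathbf D)$ be the revenue of the optimal one-round auction. The *regret* is $T\cdot\mathrm{OPT}(\mathbf D)$ minus the expected total revenue under honest play.

**Mechanism Design Basics** Let $G=\{0,1/T,\dots,(T-1)/T\}$. Let $\mathbf D'$ be the distribution of values rounded down to $G$, and put $q_i(p)=\Pr[v_i\ge p]$ for $p\in G$. We use ironed virtual values in the following form.

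**Theorem 2** (Myerson [17]; Elkind [8] for finite supports). *There are nondecreasing functions $\phi_i$ on the supports of the $D_i'$, with $\phi_i(v)\le v$, such that for $\mathbf v\sim\mathbf D'$,*
$$\mathrm{OPT}(\mathbf D')=\mathbf E\Big[\max_{|B|\le J}\sum_{i\in B}\phi_i(v_i)\Big].$$
*Moreover, $p\,q_i(p)\le\mathbf E[\phi_i(v_i)\mathbf 1\{v_i\ge p\}]$ for all $p\in G$. Equality holds when $p$ is the smallest support point at which $\phi_i$ takes a given value.*

Put $\pi_i(\lambda)=\mathbf E[(\phi_i(v_i)-\lambda)^+]$. Theorem 2 gives
$$(p-\lambda)\,q_i(p)\le\pi_i(\lambda)\qquad\text{for all }p\in G.\tag{1}$$
Equality holds if $p$ is the smallest support point with $\phi_i(p)\ge\lambda$, or the smallest with $\phi_i(p)>\lambda$.

**Lemma 3** (cf. Devanur et al. [7]). $\mathrm{OPT}(\mathbf D)-J/T\le\mathrm{OPT}(\mathbf D')\le\mathrm{OPT}(\mathbf D)$.

**Receipts** In our mechanisms, each bidder privately receives a receipt for each round she attends. A message is a pair $(b,S)$. Here $b\in[0,1]$ is a bid, and $S$ is any subset of the set $A$ of rounds she attended earlier. The honest message is $(v,A)$.

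No identity check is involved. A receipt can be a uniformly random real number, which others guess with probability zero. A bidder can always pose as a newcomer by sending $S=\emptyset$, and she can maintain any number of separate personas.

**Truthfulness and Dynamic Equilibrium** Our lower bounds use a weak incentive requirement, and our mechanisms satisfy a strong one.

**Definition 4** (BIC). *A mechanism is Bayesian incentive compatible if honest play is a Bayes–Nash equilibrium for every $\mathbf D$ and every $k$-bounded schedule.*

**Definition 5** (Round-wise truthfulness). *Fix any schedule, any values, a bidder, and any messages of all other bidders. A mechanism with receipts is round-wise truthful if, in each round she attends, the honest message gives her a utility in that round which (a) does not depend on her earlier messages, and (b) is at least the utility of any other message. Utilities are averaged over the seller's coins in that round, if there are any.*

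A *perfect Bayesian equilibrium* (PBE) requires optimal play at every history and value. Round-wise truthfulness makes honesty an exact PBE under any beliefs. Indeed, the other bidders' honest messages depend only on the schedule and the values. By (a) and (b), honesty therefore maximizes a bidder's utility in all her remaining rounds simultaneously. This holds even if she sees all past bids and all future values.

## 3 Exact Incentive Compatibility

The idea is easiest to see with one bidder per round. Offer her the lowest price that would be empirically optimal for *some* way of filling in the bids of the rounds in $S$. Enlarging $S$ can only lower this price, and when $S=A$ the price does not depend on her past bids.

Algorithm 1 develops this idea in two ways. It replaces the price by a *score*, which is an optimistic virtual value. It also uses receipts to group rounds into *blocks*, each of which is certified to come from a single bidder. Someone with few receipts cannot own many large blocks, so she needs little benefit of the doubt about them. Blocks are what reduce the strategic part of our bound from about $nk$ to $O(Jk)$.

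Throughout, $m$ ranges over the powers of two $1,2,4,\dots$ that are at most $T$.

---
**Algorithm 1:** Online Auction with Receipts

**Initialize:** no population has any blocks.

**for** $t=1,\dots,T$ **do**

1. Receive $(b_i,S_i)$ from each population $i$, and round $b_i$ down to $G$.
2. Compute the score function $\psi_i$ from $S_i$ and population $i$'s blocks and past bids (Section 3.1).
3. Among the bidders with $\psi_i(b_i)>0$, serve the $J$ with the highest scores, or all of them if there are fewer. Break ties by index. Charge each winner the lowest bid in $G$ with which she would have won, given $S_i$.
4. Store the bids and issue receipts. For each $i$ and $m$, check whether at least $m$ rounds of $S_i\cup\{t\}$ lie in no $m$-block of population $i$. If so, make the earliest $m$ of them a new $m$-block.

---

### 3.1 Scores from plausible quantiles

Let $\Lambda=\ln(6nT^3)$ and $w(\mu)=\sqrt{2\Lambda\mu}+\Lambda$. The function $w$ is increasing and subadditive.

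Fix a round and a population, and suppose its bidder presents $S$. Let $\mathcal B_m$ be the family of that population's $m$-blocks that are disjoint from $S$. For a block $\beta$, let $X_\beta(p)$ count its rounds in which the population's bid was at least $p$. Call $q\in[0,1]$ *plausible* for $p\in G$ if, for every $m$,
$$|X_\beta(p)-mq|\le w(mq)\quad\text{for all }\beta\in\mathcal B_m,\tag{2}$$
$$\Big|\sum_{\beta\in\mathcal B_m}\big(X_\beta(p)-mq\big)\Big|\le w(|\mathcal B_m|mq)+\frac{2|S|}{m}\,w(mq).\tag{3}$$

Let $Q(p)$ be the set of plausible $q$. If some $Q(p)$ is empty, set $\psi\equiv0$. Otherwise put $L(p)=\min Q(p)$ and $U(p)=\max Q(p)$. Let $\chi(p)$ be the largest $\lambda\in[0,p]$ such that
$$(p-\lambda)U(p)\ge(p'-\lambda)L(p')\quad\text{for all }p'\in G\text{ with }p'>p,\tag{4}$$
or $0$ if there is no such $\lambda$. In words, a monopolist with cost $\lambda$ cannot be sure that a higher price beats $p$. The score is
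$$\psi(b)=\max_{p\in G,\ p\le b}\chi(p).$$

Conditions (2) and (3) are quadratic inequalities in $\sqrt q$, and each defines an interval. Condition (4) is linear in $\lambda$. The algorithm therefore uses $\mathrm{poly}(n,T)$ arithmetic operations and square roots.

### 3.2 Truthfulness and Revenue Guarantees

The incentive guarantee rests on the following lemma, which plays the role that privacy plays in [1].

**Lemma 6.** *Fix a round, a bidder who attends it, and all messages of the other bidders. Let $A$ be her set of earlier rounds. The sets $Q(p)$ that result from presenting $A$ do not depend on her earlier messages. They contain the corresponding sets that result from presenting any $S\subseteq A$.*

*Proof.* By step 4, each block consists of rounds of one bidder, and each bidder's blocks are determined by her own messages. Presenting $A$ discards exactly this bidder's blocks. What remains in (2) and (3) depends only on $|A|$ and the other bidders' messages. This proves the first claim.

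Now let $q$ be plausible for $p$ under $S$, and fix $m$. The family $\mathcal B_m$ consists of all the $m$-blocks of the other bidders, say $c$ of them, and some number $d$ of hers. Her $d$ blocks are disjoint subsets of $A\setminus S$, so $|S|+dm\le|A|$.

Condition (2) still holds when her blocks are removed. It also shows that each of them contributes at most $w(mq)$ in absolute value to the sum in (3). Hence the sum over the other bidders' blocks has absolute value at most
$$w((c+d)mq)+\Big(\frac{2|S|}{m}+d\Big)w(mq)\le w(cmq)+\Big(\frac{2|S|}{m}+2d\Big)w(mq)\le w(cmq)+\frac{2|A|}{m}w(mq).$$
The first inequality uses subadditivity. The resulting bound is (3) under $A$. $\square$

**Theorem 7.** *Algorithm 1 is round-wise truthful and IR for every schedule. It never pays a bidder, and losers pay nothing.*

*Proof.* Fix a bidder, a round she attends, and the other bidders' messages. Her competitors' scores are then fixed, because they depend only on other populations. Since $\psi$ is nondecreasing, she faces a price $P\in G\cup\{\infty\}$: she wins and pays $P$ exactly when she bids at least $P$.

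Enlarging the sets $Q(p)$ raises $U$ and lowers $L$. This relaxes (4), so it weakly raises $\psi$ and weakly lowers $P$. The same conclusion holds if some $Q(p)$ was empty, since scores are nonnegative.

By Lemma 6, the price $P^*$ that she obtains by presenting $A$ does not depend on her earlier messages, and every $S$ gives $P\ge P^*$. Any message therefore earns at most $(v-P)^+\le(v-P^*)^+$. The honest message earns exactly $(v-P^*)^+$. $\square$

To exclude other equilibria, we mix in a strictly truthful mechanism, as in [18, 1]. It has no gain from manipulation to outweigh, so its weight can be negligible.

The *strict variant* of Algorithm 1 tosses a coin after receiving each round's messages. With probability $1/T$, it replaces step 3 by the following. Choose a population $i$ and a price in $[0,1]$ uniformly at random. Sell one item to its bidder at that price if her unrounded bid is at least the price. In either case, pay her $|S_i|/T$.

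**Theorem 8.** *Honest play is the unique PBE strategy profile of the strict variant, whatever the bidders observe about earlier rounds. The variant's regret exceeds that of Algorithm 1 by at most $J+1$.*

*Proof.* In the replacement step, the message $(b,S)$ earns $\frac1n(vb-b^2/2+|S|/T)$ in expectation. This is uniquely maximized at $(v,A)$. The variant is therefore round-wise truthful, with strict inequality in (b) for every dishonest message.

Take any PBE, and suppose that play is honest at all histories after round $t$. This is vacuous for $t=T$. By (a), a bidder's message in round $t$ does not affect her later utilities. By the strict form of (b), honesty is her unique best response in round $t$, whatever she believes. Backward induction gives uniqueness.

The replacement occurs once in expectation, and each occurrence costs at most $J+1$. $\square$

We now bound the revenue. The lemmas used in the proof are in Appendix A.

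**Theorem 9.** *For every $\mathbf D$ and every $k$-bounded schedule, Algorithm 1 has regret at most*
$$O\big(\sqrt{nJT}\,\log^{3/2}(nT)\big)+4k\cdot\mathrm{OPT}(\mathbf D).$$

*Proof.* Put $H=2(1+\log_2k)(1+\ln T)$. Lemma 15 labels at most $4k$ rounds of each population as *early*. The other rounds have sample sizes $N_{i,t}>0$, determined by the schedule, with $\sum_t1/N_{i,t}\le H$ for each $i$.

Rounding costs at most $J$ in total, by Lemma 3. In each round, the event of Lemma 14 depends only on earlier values and fails with probability at most $1/T$. These failures also cost at most $J$ in total.

On that event, Lemma 16 applies to the current round. In an early round we bound population $i$'s share of the loss by $\omega_i$, where $\sum_i\omega_i\le\mathrm{OPT}(\mathbf D)$. In the other rounds we use Lemma 16(c) with the widths from Lemma 14.

Let $x_{i,t}$ be the probability that population $i$ wins in round $t$, so that $\sum_{i,t}x_{i,t}\le JT$. By Jensen's inequality and then Cauchy–Schwarz, the regret is at most
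$$2J+4k\,\mathrm{OPT}(\mathbf D)+\sum_{(i,t)\text{ not early}}\Big(34\sqrt{\frac{\Lambda x_{i,t}}{N_{i,t}}}+\frac{168\Lambda}{N_{i,t}}\Big)$$
$$\le 2J+4k\,\mathrm{OPT}(\mathbf D)+34\sqrt{nJT\Lambda H}+168\,n\Lambda H.$$
If $n\Lambda H\le JT$, the last term is at most $168\sqrt{nJT\Lambda H}$. Otherwise the regret is at most $JT\le\sqrt{nJT\Lambda H}$. Finally, $J\le n$ and $\Lambda H=O(\log^3(nT))$. $\square$

Together with the trivial bound $JT$, this is optimal in all four parameters, up to the logarithmic factor.

**Theorem 10.** *Every IR and BIC mechanism has regret $\Omega(\min\{JT,\sqrt{nJT}\}+Jk)$ for some $\mathbf D$ and some $k$-bounded schedule. This holds for any message space, and even if the seller is told the schedule.*

**Remark.** As in [1], bidders do not communicate. If a group within a population pools all its receipts, it is formally a single bidder. Theorem 7 then still applies to each member, but $k$ in Theorem 9 must count the whole group's appearances. Theorem 9 concerns equilibrium play and makes no claim about bidders who act against their own interest.

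## 4 Incentive Compatibility with Bids Alone

We now restrict each message to a single bid in $[0,1]$, as in [1]. If that bid must equal the value, two appearances are enough to prevent learning. Both results of this section are proved in Appendix B.

**Theorem 11.** *Let $k\ge2$. Every IR and BIC mechanism whose honest message is just the current value has worst-case regret at least $JT/e$.*

For $n=J$ the constant is exact. A seller can ignore all data and offer each bidder a random price with density $1/p$ on $[1/e,1]$. This earns $(v-1/e)^+$ from value $v$ [4], so its regret is at most $JT/e$.

The impossibility disappears once bids may differ from values by any positive amount.

**Theorem 12.** *Suppose that bidders observe only their own allocations and payments. For every $\eta>0$, there is a mechanism whose messages are single bids and whose honest strategy always bids within $\eta$ of the value, with the following properties.*

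1. *Honest play is an exact equilibrium for every $\mathbf D$ and every schedule. It remains optimal after any deviations of a bidder's own, followed by any observations of positive probability.*
2. *The regret equals that of Algorithm 1.*

This construction uses bids of unbounded precision. The explicit receipts of Section 3 are its practical form.

## 5 Incentive Compatibility in General Environments

Now let each round's type profile be an independent draw from an arbitrary joint distribution. Types may be multi-dimensional and correlated. Each bidder values every outcome in $[0,1]$, and values no sale at $0$.

Let $\mathcal L$ be any learner that maps $M$ sampled profiles to a dominant-strategy truthful, ex post IR mechanism with nonnegative payments. Let $R_M$ be its expected revenue when the samples are honest.

**Theorem 13.** *There is a round-wise truthful, IR mechanism with receipts that calls $\mathcal L$ at most once per round and has expected net revenue at least $TR_M-O(n^2Mk\log(eT/k))$.*

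In particular, for fixed $n$ and $M$ and any $k=o(T)$, the revenue per round is at least $R_M-o(1)$.

*Proof.* Collect reports in every round, and sell nothing in the first $M$ rounds. In round $t>M$, after receiving the messages, draw a uniformly random set $F$ of $M$ earlier rounds. If any bidders present a receipt from $F$, pay each of them $1$ and sell nothing. Otherwise, run the mechanism that $\mathcal L$ learns from the reports in $F$.

Fix $F$ and a bidder. If $F$ meets her set $A$, honesty earns exactly $1$, and no message earns more. If $F$ misses $A$, neither her earlier messages nor her choice of $S$ matters. She then faces either no sale or a fixed truthful mechanism. This proves round-wise truthfulness and IR.

The set $F$ meets a given bidder's rounds with probability at most $\gamma_t=M\min\{1,k/(t-1)\}$. When it misses the rounds of all current bidders, the expected revenue is $R_M\le n$. Round $t$ therefore loses at most $n^2\gamma_t$ in sales and $n\gamma_t$ in payments. Summing over $t$ and adding $nM$ for the first $M$ rounds gives the bound. $\square$

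# A Omitted Proofs for the Online Auction with Receipts (Algorithm 1)

## A.1 Quantile Estimation

Assume honest play, so that all blocks are determined by the schedule. Suppose that population $i$'s bidder in round $t$ holds $r$ receipts. The *class* of $(i,t)$ is the power of two $m$ with $m\le r+1<2m$. For this $m$, let $N_{i,t}=m|\mathcal B_m|$.

**Lemma 14.** *In each round $t$, the following holds with probability at least $1-1/T$. For all $i$ and $p\in G$, the true quantile $q_i(p)$ is plausible. If $N_{i,t}>0$, every plausible $\tilde q$ satisfies*
$$|\tilde q-q_i(p)|\le17\sqrt{\frac{\Lambda q_i(p)}{N_{i,t}}}+\frac{84\Lambda}{N_{i,t}}.$$

*Proof.* By Bernstein's inequality, a binomial variable with mean $\mu$ lies within $w(\mu)$ of $\mu$, except with probability at most $2e^{-\Lambda}$. For each $i$ and $p$, apply this to every block and to the union of each family $\mathcal B_m$. There are at most $2T$ blocks and at most $T$ unions. The total failure probability is thus at most $nT\cdot3T\cdot2e^{-\Lambda}=1/T$. When no failure occurs, $q=q_i(p)$ satisfies (2) and (3).

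Let $m$ be the class of $(i,t)$, and write $N=N_{i,t}\ge m$ and $X=\sum_{\beta\in\mathcal B_m}X_\beta(p)$. Since $2r/m<4$, condition (3) gives $|X-N\tilde q|\le5w(N\tilde q)$. Also $|X-Nq|\le w(Nq)$. Hence $\Delta=N|\tilde q-q|$ satisfies
$$\Delta\le6w(Nq+\Delta)\le6\sqrt{2\Lambda Nq}+6\sqrt{2\Lambda\Delta}+6\Lambda\le6\sqrt{2\Lambda Nq}+\frac\Delta2+42\Lambda.$$
Rearranging gives the claim. $\square$

A returning bidder relies on the blocks of other returning bidders. The next lemma shows that these are seldom scarce.

**Lemma 15.** *For each population $i$, one can label at most $4k$ rounds as early, so that the remaining rounds have $N_{i,t}>0$ and satisfy $\sum_t1/N_{i,t}\le2(1+\log_2k)(1+\ln T)$.*

*Proof.* Consider the $j$-th round of class $m$. Each bidder attends at most $m$ rounds of that class. Hence at least $(j-m)/m$ other bidders have already attended one. Each of them has completed her $m$-th visit and so owns an $m$-block. Thus $N_{i,t}\ge j-m$.

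Label the round early if $j<2m$. All classes are at most $k$, so there are at most $\sum_{m\le k}2m\le4k$ early rounds. In the other rounds, $N_{i,t}\ge j/2$. Now sum $2/j$ over $j\le T$ and over the at most $1+\log_2k$ classes. $\square$

## A.2 Revenue Maximization with Optimistic Scores

This subsection concerns a single round with $\mathbf v\sim\mathbf D'$. We abbreviate $\phi_i(v_i)$ to $\phi_i$ and $\psi_i(v_i)$ to $\psi_i$.

Let $\theta_i^*$ be the $J$-th largest of the numbers $\phi_l^+$ with $l\ne i$, or $0$ if $n=J$. Put $\omega_i=\mathbf E[\pi_i(\theta_i^*)]=\mathbf E[(\phi_i-\theta_i^*)^+]$. These numbers depend only on $\mathbf D'$. At most $J$ bidders have $\phi_i>\theta_i^*$, so Theorem 2 and Lemma 3 give $\sum_i\omega_i\le\mathrm{OPT}(\mathbf D)$.

**Lemma 16.** *Suppose that the scores are built from fixed functions satisfying $L_i\le q_i\le U_i$. Then there are numbers $\ell_1,\dots,\ell_n$ with the following properties.*

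*(a) The expected revenue of step 3 is at least $\mathrm{OPT}(\mathbf D')-\sum_i\ell_i$.*

*(b) $\ell_i\le\omega_i$.*

*(c) Suppose that $U_i-q_i$ and $q_i-L_i$ are at most $a\sqrt{q_i}+c$ on all of $G$, with $a,c\ge0$. Then $\ell_i\le2a\sqrt{\Pr[i\text{ wins}]}+2c$.*

*Proof.* We first show that $\psi_i\ge\phi_i^+$. Let $v$ be a support point with $\lambda=\phi_i(v)>0$. Let $p\le v$ be the smallest support point with $\phi_i(p)=\lambda$, and note that $\lambda\le p$. By (1), every $p'>p$ satisfies
$$(p-\lambda)U_i(p)\ge(p-\lambda)q_i(p)=\pi_i(\lambda)\ge(p'-\lambda)q_i(p')\ge(p'-\lambda)L_i(p').$$
Thus $\psi_i(v)\ge\chi_i(p)\ge\lambda$.

Let $\theta_i$ be the $J$-th largest score among the other bidders, or $0$ if $n=J$. Bidder $i$ wins if her score exceeds $\theta_i$. She wins only if her score is positive and at least $\theta_i$.

Let $P_i$ be her lowest winning bid. If it is finite, every lower bid has a lower score, so $\psi_i(P_i)=\chi_i(P_i)$. Therefore
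$$P_i\ge\chi_i(P_i)\ge\theta_i\quad\text{and}\quad\chi_i(P_i)>0.\tag{5}$$
Define
$$Z_i=\pi_i(\theta_i)-(P_i-\theta_i)q_i(P_i),\qquad\ell_i=\mathbf E[Z_i].$$
When $P_i=\infty$, both $q_i(P_i)$ and the product are read as $0$.

(a) Let $W$ be the set of winners. Both $\theta_i$ and $P_i$ are independent of $v_i$. The expected revenue is therefore
$$\sum_i\mathbf E\big[\theta_iq_i(P_i)+\pi_i(\theta_i)-Z_i\big]=\sum_i\mathbf E\big[\theta_i\mathbf 1\{i\in W\}+(\phi_i-\theta_i)^+\big]-\sum_i\ell_i.$$
This is at least $\mathbf E\big[\sum_{i\in W}\max\{\theta_i,\phi_i\}\big]-\sum_i\ell_i$.

Let $B$ attain the maximum in Theorem 2 and contain only bidders with $\phi_l>0$. It suffices to show that $\sum_{i\in W}\max\{\theta_i,\phi_i\}\ge\sum_{l\in B}\phi_l$. This is clear if $B\subseteq W$.

Otherwise some bidder with a positive score lost, so $|W|=J$. We can then match each $l\in B\setminus W$ with a distinct $i\in W\setminus B$. Bidder $l$ and the $J-1$ winners other than $i$ all have scores at least $\psi_l$. Hence $\theta_i\ge\psi_l\ge\phi_l$, which proves the inequality.

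(b) By (5), $Z_i\le\pi_i(\theta_i)$. Since $\theta_i\ge\theta_i^*$ and $\pi_i$ is nonincreasing, $\ell_i\le\omega_i$.

(c) We claim that $Z_i\le2a\sqrt{q_i(P_i)}+2c$. If $\pi_i(\theta_i)=0$, then $Z_i\le0$. Otherwise, let $p^*$ be the smallest support point with $\phi_i(p^*)>\theta_i$. This bid wins, so $P_i\le p^*$. By (1), $\pi_i(\theta_i)=(p^*-\theta_i)q_i(p^*)$. In particular, $Z_i=0$ if $P_i=p^*$.

If $P_i<p^*$, then (4) holds with $p=P_i$, $p'=p^*$ and $\lambda=\chi_i(P_i)$. Because $U_i(P_i)\ge q_i(P_i)\ge q_i(p^*)\ge L_i(p^*)$, the inequality remains true when $\lambda$ is lowered to $\theta_i$. Thus
$$Z_i\le(p^*-\theta_i)\big(q_i(p^*)-L_i(p^*)\big)+(P_i-\theta_i)\big(U_i(P_i)-q_i(P_i)\big)\le2a\sqrt{q_i(P_i)}+2c.$$
Finally, $\mathbf E[q_i(P_i)]=\Pr[i\text{ wins}]$, and Jensen's inequality gives (c). $\square$

## A.3 Omitted Proofs in Sections 2 and 3

*Proof of Lemma 3.* The optimal auction for $\mathbf D'$ can be run on rounded bids, which gives the upper bound.

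For the lower bound, draw one value from $D_i$ conditioned on each rounding cell of positive mass, independently for all bidders and cells. Replace each rounded bid by its cell's draw, and allocate as Myerson's auction for $\mathbf D$ would. For fixed draws, this rule is monotone on the support of $\mathbf D'$. Each draw exceeds its grid point by at most $1/T$. Hence each winner's threshold payment is at least her payment in Myerson's auction minus $1/T$. The substituted values have distribution $\mathbf D$, and there are at most $J$ winners. $\square$

*Proof of Theorem 10.* It suffices to prove the two terms separately. The arguments follow those of [3] and [11], respectively.

*The term $Jk$.* Give each of the first $J$ populations a constant value, chosen independently and uniformly from $\{1/2,1\}$. Give the other populations value $0$. Let one bidder from each population attend rounds $1,\dots,k$, and let all later bidders be new.

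Fix $i\le J$ and the other populations' values. Let $X$ and $Y$ be the first bidder's expected number of items and expected total payment when her value is $1/2$. Let $Y'$ be her expected total payment when her value is $1$.

IR gives $Y\le X/2$. With value $1$ she can act as if her value were $1/2$, so $k-Y'\ge X-Y$. Hence $Y+Y'\le k$. She thus pays at most $k/2$ on average, while the benchmark collects $3k/4$. By IR, no later round earns more than the benchmark. The average regret is therefore at least $Jk/4$.

*The statistical term.* Let every bidder attend once. If $n\ge2J$, put $\lambda=1/2$, give $J$ populations the constant value $1/2$, and call the rest *active*. Otherwise put $\lambda=0$ and make all populations active. In both cases at least $n/2$ are active. Put
$$a=\frac J{2n},\qquad c=\frac{1+\lambda}2,\qquad\epsilon=\min\Big\{\frac12,\frac1{\sqrt{6aT}}\Big\}.$$
Each active population has an independent uniform sign $\sigma_i$. Its value is $1$ with probability $a(1+\sigma_i\epsilon)/2$, is $c$ with probability $a(1-\sigma_i\epsilon)/2$, and is $0$ otherwise.

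Its unironed discrete virtual values are $\varphi_i(1)=1$, $\varphi_i(0)<0$ and
$$\varphi_i(c)=c-(1-c)\frac{1+\sigma_i\epsilon}{1-\sigma_i\epsilon}=\lambda-\frac{(1-\lambda)\sigma_i\epsilon}{1-\sigma_i\epsilon}.$$
Thus $\varphi_i(c)-\lambda$ has sign $-\sigma_i$ and absolute value at least $\epsilon/3$.

By BIC and IR, each round's expected revenue is at most its expected virtual welfare [17, 8]. Each $\varphi_i^+$ is nondecreasing, so the optimal auction attains the maximum virtual welfare.

Suppose that at most $J$ active bidders have nonzero values. The maximum virtual welfare is then $J\lambda+\sum(\varphi_i-\lambda)^+$, and an allocation $x$ achieves at most $J\lambda+\sum(\varphi_i-\lambda)x_i$. Both sums run over the active bidders. The seller therefore loses at least $\epsilon/3$ for each *mistake*: a bidder of value $c$ who is served when $\sigma_i=1$, or is not served when $\sigma_i=-1$.

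Fix an active $i$ and the other signs. Consider the event that $v_i=c$ and at most $J-1$ other active bidders have nonzero values. By Markov's inequality, it has probability at least $(a/4)\cdot(1/2)$ under either sign.

Conditioned on this event, $x_i$ depends on $\sigma_i$ only through fewer than $T$ samples of $D_i$. Between the two signs, these samples have KL divergence at most $Ta\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3Ta\epsilon^2\le\frac12$. By Pinsker's inequality, the conditional probability of a mistake, averaged over the two signs, is at least $1/4$.

The average regret is therefore at least
$$T\cdot\frac n2\cdot\frac\epsilon3\cdot\frac a{32}=\frac{JT\epsilon}{384}=\Omega\big(\min\{JT,\sqrt{nJT}\}\big).\qquad\square$$

# B Omitted Proofs for Mechanisms with Bids Alone

## B.1 Exactly Truthful Bids

*Proof of Theorem 11.* Honest messages reveal nothing about the schedule, so the law of the outcomes is the same for all schedules.

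Fix a population $i$ and the other populations' distributions, and write $F=D_i$. Suppose that its bid in round $t$ is $b$ and that all other bids are honest. Let $x_t(b)$ and $y_t(b)$ be its winning probability and expected payment in round $t$, and put $u_t(b)=bx_t(b)-y_t(b)$. For $s>t$, let $g_{t,s}(b)$ be the expected utility of its bidder in round $s$. All these functions depend on $F$.

*Step 1: $g_{t,s}$ is constant.* For both $g=0$ and $g=g_{t,s}$, and for all $v,b\in[0,1]$,
$$vx_t(v)-y_t(v)+g(v)\ge vx_t(b)-y_t(b)+g(b).\tag{6}$$
When $v$ is an atom of $F$, these are the equilibrium conditions for a bidder who attends only round $t$, and for one who attends only rounds $t$ and $s$. For general $v$, apply them to $(1-\epsilon)F+\epsilon\delta_v$ and let $\epsilon\to0$. The limit is valid because both sides are polynomials in $\epsilon$.

Let $v>b$, and apply (6) in both directions. The numbers $y_t(v)-y_t(b)$ and $y_t(v)-y_t(b)-g_{t,s}(v)+g_{t,s}(b)$ are both at least $b(x_t(v)-x_t(b))$ and at most $v(x_t(v)-x_t(b))$. Hence
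$$|g_{t,s}(v)-g_{t,s}(b)|\le(v-b)\big(x_t(v)-x_t(b)\big).$$
Summing this bound over $K$ equal subintervals of $[b,v]$ gives $|g_{t,s}(v)-g_{t,s}(b)|\le1/K$ for every $K$.

*Step 2: an envelope inequality across distributions.* Fix a round $s$ and a number $0<h<1/e$. For $z\in[1/e,1]$, let $F_z$ be uniform on $[z-h,z]$. Let $V(z)$, $\bar x(z)$ and $R(z)$ be the population's expected utility, winning probability and expected payment in round $s$ under $F_z$.

The number $V(z)$ is the integral of a fixed bounded function against the product measure $F_z^{\otimes s}$. For $\xi>0$, the signed measure $\mu=F_{z+\xi}-F_z$ has mass zero and total variation norm at most $2\xi/h$. Hence $V$ is Lipschitz. Expanding $(F_z+\mu)^{\otimes s}$ gives
$$V(z+\xi)-V(z)=\sum_{t<s}\int g_{t,s}\,d\mu+\int u_s\,d\mu+O(\xi^2),$$
where $g_{t,s}$ and $u_s$ are taken at $F_z$.

The sum vanishes by Step 1. By (6) with $g=0$,
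$$\int u_s\,d\mu=\mathbf E_{v\sim F_z}[u_s(v+\xi)-u_s(v)]\ge\xi\,\bar x(z).$$
Thus $V'\ge\bar x$ almost everywhere. For almost every $z$, it follows that
$$R(z)\le z\bar x(z)-V(z)\le z^2\big(V(z)/z\big)'.$$
We also have $R(1)\le1-V(1)$.

*Step 3: averaging.* As in [4], give $z$ the density $1/(ez^2)$ on $[1/e,1)$ and an atom of mass $1/e$ at $1$. Then $\mathbf E[z]=2/e$. Since $V\ge0$ by IR,
$$\mathbf E[R(z)]\le\frac{V(1)-eV(1/e)}e+\frac{1-V(1)}e\le\frac1e.$$

Draw such a $z$ independently for each of $J$ populations, and give the other populations value $0$. Each round then earns at most $J/e$ on average. Posting the price $z-h$ to each of the $J$ populations earns $J(2/e-h)$ on average. The average regret is thus at least $JT(1/e-h)$, and $h$ can be arbitrarily small. $\square$

## B.2 Approximately Truthful Bids

*Proof of Theorem 12.* Partition $[0,1]$ into finitely many intervals of positive length at most $\eta$, each contained in one rounding cell. For each interval, fix a Borel bijection with the set of finite nonempty sequences in $[0,1]$. Such bijections exist because both are uncountable standard Borel spaces.

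Read the first entry of a bid's sequence as a new *password*, and the remaining entries as a list of old passwords. The seller runs Algorithm 1. It takes $S_i$ to be the set of population $i$'s earlier rounds whose passwords appear in the list.

An honest bidder draws a uniformly random new password and lists all her earlier ones. She submits the corresponding point of the interval that contains her value. This bid is within $\eta$ of her value and rounds to the same grid point.

Suppose that all bidders but one are honest. Fix that bidder's strategy, her values and her private coins. Allocations and payments take finitely many values, so there is a finite set that contains every password she could ever submit or list. Almost surely, the other bidders' passwords are distinct and avoid this set.

On that event, each of her decoded sets $S$ is a subset of her own earlier rounds, and it contains all of them whenever she bids honestly. Every other bidder's decoded message is honest. The event keeps probability one after conditioning on any observations of positive probability.

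Theorem 7 now shows that honesty is optimal after every such history. Under honest play the outcomes coincide almost surely with those of Algorithm 1, so the regrets are equal. $\square$
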